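# Optimal Bounds for Sparse Variational Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent lower bounds for sparse Gaussian process (GP) regression rescale the covariance of $p(\mathbf f|\mathbf u)$ by a diagonal or block-diagonal matrix. We show that each of them can be increased by an explicit nonnegative term built from three $M\times M$ matrices. The cost remains $\mathcal O(NM^2)$ for $N$ training points and $M$ inducing points, and the new bound admits minibatch training. For small noise it exceeds even the $\mathcal O(N^3)$ bound given by an unrestricted scaling matrix. We then determine the best regularization term that can be formed from a given set of kernel entries. For any partition into blocks, our closed form is within $M/2$ nats of this optimum, whereas the previous bounds can be arbitrarily far from it. Under a mild condition, letting the regularization term depend on the outputs gains at most one further logarithm of the signal-to-noise ratio.

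## 1 Introduction

Evaluating the marginal likelihood of a GP regression model takes $\mathcal O(N^3)$ time. The sparse variational GP (SVGP) method (Titsias, 2009) replaces it by a lower bound that uses $M\ll N$ inducing variables and costs $\mathcal O(NM^2)$. Slack in this bound biases the learned hyperparameters (Bauer et al., 2016), so it is useful to tighten the bound without raising its cost.

Titsias (2025) and Bui et al. (2025) did so by rescaling the conditional GP covariance with a diagonal matrix. Bui and Titsias (2025) improved on this with a block-diagonal matrix, and Hoxha and Paulin (2026) showed how to select the blocks. Two questions remain. Can more be extracted from the kernel entries that these bounds already compute? If so, how much?

We answer both. First, we derive a collapsed bound that is tighter than the block bound for every partition, and strictly tighter except in a degenerate case (Proposition 3.4). It can also use correlations between neighbouring blocks, which can give a gain proportional to $N$ over every partition with bounded block size. Second, we show that the construction, once optimized, gives the best possible regularization term. We also limit what any other bound could gain from the same entries (Theorem 3.6).

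Section 2 reviews the existing bounds and Section 3 presents the new ones. Section 4 discusses related work, Section 5 gives examples, and Section 6 concludes. The main proofs are in the appendices.

## 2 Background

Let $\mathbf f\sim\mathcal N(0,K_{\mathbf{ff}})$ be the function values at $N\ge2$ training inputs, and let $\mathbf y|\mathbf f\sim\mathcal N(\mathbf f,\sigma^2I)$. Let $\mathbf u$ be $M\geq1$ inducing variables with $K_{\mathbf{uu}}\succ0$, and put $Q_{\mathbf{ff}}=K_{\mathbf{fu}}K_{\mathbf{uu}}^{-1}K_{\mathbf{uf}}$. We use the scaled quantities

$$
\bar{\mathbf y}=\mathbf y/\sigma,\qquad \Phi=\sigma^{-1}K_{\mathbf{fu}}K_{\mathbf{uu}}^{-1/2},\qquad A=I+\Phi\Phi^\top,\qquad D=\sigma^{-2}(K_{\mathbf{ff}}-Q_{\mathbf{ff}})\succeq0 .
$$

Write $\mathcal L=\log\mathcal N(\mathbf y|0,Q_{\mathbf{ff}}+\sigma^2I)$ for the deterministic training conditional (DTC) log likelihood, and let $r(D)=\log|A+D|-\log|A|$. Then

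$$
\log p(\mathbf y)=\mathcal L-\tfrac12r(D)+\tfrac12\bar{\mathbf y}^\top\big(A^{-1}-(A+D)^{-1}\big)\bar{\mathbf y}. \tag{1}
$$

Norms are Euclidean for vectors and spectral for matrices.

### 2.1 Sparse Variational Bounds

Titsias (2025) keeps the mean of $p(\mathbf f|\mathbf u)$ and changes its covariance from $\sigma^2D$ to $\sigma^2D^{1/2}VD^{1/2}$. For any $V\succ0$, optimizing $q(\mathbf u)$ gives the evidence lower bound (ELBO)

$$
\mathcal F_T(V)=\mathcal L-\tfrac12\big\{\operatorname{tr}(V(I+D))-\log|V|-N\big\}. \tag{2}
$$

The choice $V=I$ gives the bound of Titsias (2009). For a partition $P$ of the data into blocks $b=1,\dots,n$, the best block-diagonal choice and its value are

$$
V_P=\operatorname{blockdiag}\big((I+D_{bb})^{-1}\big),\qquad \mathcal F_T(V_P)=\mathcal L-\tfrac12\sum_b\log|I+D_{bb}|. \tag{3}
$$

This is the bound of Bui and Titsias (2025). It costs $\mathcal O(NM^2)$ for blocks of size $\mathcal O(M)$, and for singleton blocks it is the main result of Titsias (2025). The maximum of (2) over all $V$ is $\mathcal F_{\rm dense}=\mathcal L-\frac12\log|I+D|$, which costs $\mathcal O(N^3)$ (Bui et al., 2025).

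Two observations guide what follows.

**Remark 2.1.** Under all these variational distributions, $\mathbf u$ is independent of the residual $\mathbf f-K_{\mathbf{fu}}K_{\mathbf{uu}}^{-1}\mathbf u$. Under the posterior the two are generally dependent, because they explain the same outputs. No choice of $V$ corrects this.

**Remark 2.2.** The bound (2) reads $K_{\mathbf{ff}}$ only where $V$ is nonzero. It is therefore valid for every positive semidefinite way of filling in the other entries of $D$, and the least favourable way limits how tight it can be.

## 3 Proposed Method: Optimal Bounds

To address Remark 2.1, we condition the inducing variables on the residual. Write

$$
\mathbf f/\sigma=\Phi\mathbf w+R\boldsymbol\epsilon,\qquad R=A^{1/2}\big(A^{-1/2}DA^{-1/2}\big)^{1/2},
$$

where $\mathbf w=K_{\mathbf{uu}}^{-1/2}\mathbf u$ and $\boldsymbol\epsilon\in\mathbb R^N$ are independent standard Gaussians. This reproduces the prior because $RR^\top=D$. For $W\succ0$ define

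$$
q_W(\mathbf w,\boldsymbol\epsilon)=p(\mathbf w|\boldsymbol\epsilon,\mathbf y)\,\mathcal N(\boldsymbol\epsilon|0,A^{1/2}WA^{1/2}).
$$

None of these $N\times N$ square roots will need to be computed. The next three lemmas are proved in Appendix A.

**Lemma 3.1.** *If $0\prec W\preceq V$, then $\log p(\mathbf y)\ge\mathrm{ELBO}(q_W)\ge\mathcal F(V,W)$, where*

$$
\mathcal F(V,W)=\mathcal L-\tfrac12\big\{\operatorname{tr}(VD)+\operatorname{tr}(WA)-\log|WA|-N\big\}. \tag{4}
$$

Only $V$ multiplies $D$ in (4), so $W$ need not be sparse. A convenient choice of $W$ leads to the three $M\times M$ matrices

$$
B_0=I+\Phi^\top\Phi,\qquad B_1=I+\Phi^\top V\Phi,\qquad B_2=I+\Phi^\top V^2\Phi .
$$

**Lemma 3.2.** *For $V\succ0$, the matrix $W=(V^{-1}+\Phi\Phi^\top)^{-1}$ satisfies $W\preceq V$ and $\mathcal F(V,W)=\mathcal F_T(V)+\Delta(V)$, where*

$$
\Delta(V)=\tfrac12\big\{\log|B_0|-\log|B_1|+\operatorname{tr}(B_1^{-1}B_2)-M\big\}.
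$$

**Lemma 3.3.** *For $V\succ0$ we have $\Delta(V)\ge\mathrm{KL}[\mathcal N(0,B_1)\,\|\,\mathcal N(0,B_0)]\ge0$. Moreover, $\Delta(V)=0$ if and only if $V\Phi=\Phi$.*

Let $\Phi_b$ denote the rows of $\Phi$ in block $b$. The lemmas give a new collapsed bound.

**Proposition 3.4.** *For every $V\succ0$, the quantity $\mathcal F_{\rm cl}(V)=\mathcal F_T(V)+\Delta(V)$ satisfies $\log p(\mathbf y)\ge\mathcal F_{\rm cl}(V)\ge\mathcal F_T(V)$. In particular,*

$$
\boxed{\ \mathcal F_{\rm cl}(V_P)=\mathcal L-\tfrac12\sum_b\log|I+D_{bb}|+\tfrac12\Big\{\log\frac{|B_0|}{|B_1|}+\operatorname{tr}(B_1^{-1}B_2)-M\Big\}\ } \tag{5}
$$

*is strictly larger than (3) unless $D_{bb}\Phi_b=0$ for every $b$. For blocks of size $\mathcal O(M)$ it costs $\mathcal O(NM^2)$.*

The equality condition is a restatement of $V_P\Phi=\Phi$. The additional work consists of forming $V_P\Phi$, $B_1$ and $B_2$, followed by $\mathcal O(M^3)$ operations. No new kernel entries are needed. With singleton blocks, (5) strictly improves on Titsias (2025) whenever some training value is correlated with $\mathbf u$ but not determined by it.

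**Remark 3.5.** The proposition also lets neighbouring blocks interact. Put $C=I+D$, $\Omega_1=C_{11}$ and

$$
\Omega_b=C_{bb}-C_{b,b-1}C_{b-1,b-1}^{-1}C_{b-1,b}\qquad(b\ge2).
$$

Let $T$ be block lower bidiagonal, with $T_{bb}=I$ and $T_{b,b-1}=-C_{b,b-1}C_{b-1,b-1}^{-1}$. The Vecchia-type matrix $V_{\rm ch}=T^\top\operatorname{blockdiag}(\Omega_b^{-1})\,T$ is block tridiagonal. Since $(TCT^\top)_{bb}=\Omega_b\preceq C_{bb}$, we have $\operatorname{tr}(V_{\rm ch}C)=N$ and

$$
\mathcal F_{\rm cl}(V_{\rm ch})=\mathcal L-\tfrac12\sum_b\log|\Omega_b|+\Delta(V_{\rm ch})\ \ge\ \mathcal F_T(V_P). \tag{6}
$$

For blocks of size $\mathcal O(M)$, this chained bound also costs $\mathcal O(NM^2)$.

### 3.1 Optimality

We now make Remark 2.2 precise. A *pattern* $\mathcal E$ is a symmetric set of index pairs containing the diagonal. Let

$$
\mathcal C=\{D'\succeq0:\ D'_{ij}=D_{ij}\text{ for all }(i,j)\in\mathcal E\}.
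$$

This set is compact. Its elements correspond exactly to the joint covariances of $(\mathbf f,\mathbf u)$ that share $K_{\mathbf{uu}}$, $K_{\mathbf{fu}}$ and the entries of $K_{\mathbf{ff}}$ in $\mathcal E$.

An *$\mathcal E$-bound* is any function $G$ of these entries, $\sigma^2$ and $\mathbf y$ that is at most $\log p(\mathbf y)$ for every compatible covariance and every $\mathbf y$. It need not be variational or cheap to compute. We say that $G$ is of *penalty type* if $G-\mathcal L$ does not depend on $\mathbf y$. The bounds (3), (5) and (6) are of this type.

Maximizing (4) over $W$ gives a spectral bound (Appendix A.4):

$$
\mathcal F_{\rm sp}(V)=\max_{0\prec W\preceq V}\mathcal F(V,W)=\mathcal L-\tfrac12\operatorname{tr}(VD)-\tfrac12\sum_{j=1}^Ng(\mu_j). \tag{7}
$$

Here the $\mu_j>0$ are the eigenvalues of $VA$. The function $g(\mu)$ equals $\mu-1-\log\mu$ for $\mu<1$ and zero otherwise. Define

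$$
\mathcal F^*=\sup\{\mathcal F_{\rm sp}(V):\ V\succ0,\ V_{ij}=0\text{ for }(i,j)\notin\mathcal E\}.
$$

**Theorem 3.6.**

*(a) For every pattern, $\mathcal F^*$ is the largest $\mathcal E$-bound of penalty type, and*

$$
\mathcal F^*=\mathcal L-\tfrac12\max_{D'\in\mathcal C}r(D').
$$

*In (b) and (c), let $\mathcal E$ consist of the diagonal blocks of a partition $P$.*

*(b) With $B_1$ and $B_2$ evaluated at $V_P$,*

$$
0\le\mathcal F^*-\mathcal F_{\rm cl}(V_P)\le\tfrac12\big\{M-\operatorname{tr}(B_1^{-1}B_2)\big\}<\tfrac M2 .
$$

*(c) Put $\boldsymbol\alpha=A^{-1}\bar{\mathbf y}$, $e_b=\boldsymbol\alpha_b^\top D_{bb}\boldsymbol\alpha_b$, and*

$$
\kappa=\sigma^{-2}\max_b\|(K_{\mathbf{ff}})_{bb}\|,\qquad \eta=\max_b\Big(\sqrt{e_b}-\sqrt{\textstyle\sum_{c\ne b}e_c}\Big)_+ .
$$

*Then every $\mathcal E$-bound, however it depends on $\mathbf y$, satisfies*

$$
G\le\mathcal F^*+\log(1+\kappa)+\tfrac12\eta^2 .
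$$

The proof is in Appendix B. Note that $\eta=0$ unless one block contributes more than half of $\sum_be_b$. Some term of this kind is necessary, since a single block containing all the data determines $\log p(\mathbf y)$.

Consider the setting of Titsias (2025), with singleton blocks and kernel variance $\sigma_f^2$. When $\eta=0$, no bound using the same inputs exceeds $\mathcal F^*$ by more than $\log(1+\sigma_f^2/\sigma^2)$ nats in total, whatever $N$ and $M$ are.

The gap left in (b) can be closed by treating the nonzero entries of $V$ as variational parameters.

**Proposition 3.7.** *The function $\mathcal F_{\rm sp}$ is concave on $V\succ0$. If $V$ is block diagonal or block tridiagonal with blocks of size $\mathcal O(M)$, then $\mathcal F_{\rm sp}(V)$ can be evaluated to accuracy $\varepsilon$ in*

$$
\mathcal O\Big(NM^2\log^2\big(2+N/(\varepsilon\lambda_{\min}(V))\big)\Big)
$$

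*arithmetic operations.*

This is proved in Appendix C. Every iterate of such an optimization is a valid bound, and the starting value $\mathcal F_{\rm sp}(V_P)$ is already at least (5). We do not bound the number of iterations needed to approach $\mathcal F^*$.

**Remark 3.8.** Titsias (2025) asks whether tighter bounds can improve the convergence results of Burt et al. (2020). There is a limit to this. Draw $\mathbf y$ from the model, with the inducing variables fixed in advance. By (1) and Theorem 3.6(a), every penalty-type bound has

$$
\mathbb E[\log p(\mathbf y)-G]\ge\tfrac12\operatorname{tr}(A^{-1}D)\ge\frac1{2\sigma^2}\sum_{j>M}\lambda_j(K_{\mathbf{ff}}),
$$

with eigenvalues in decreasing order. The last step holds because $A^{-1}$ dominates the orthogonal projector onto $\ker Q_{\mathbf{ff}}$, which has rank at least $N-M$; compare Xun (2026, Theorem 3.2). By (1), the expected gap of $\mathcal F_T(I)$ is at most $\operatorname{tr}D$. So whenever $\operatorname{tr}(K_{\mathbf{ff}}-Q_{\mathbf{ff}})\le c\sum_{j>M}\lambda_j(K_{\mathbf{ff}})$, no penalty reduces the expected gap by more than a factor $2c$.

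### 3.2 Predictions

Under $q_W$, the vector $\boldsymbol\epsilon$ has mean zero and $\mathbf w$ has mean $B_0^{-1}\Phi^\top\bar{\mathbf y}$. The predictive mean is therefore that of SVGP. The predictive variance involves $R$ and is expensive. As in Titsias (2025), one can train with the new bound and predict with the usual SVGP formulas.

### 3.3 Stochastic Minibatch Training

Take $V=V_P$. For $\mathbf m\in\mathbb R^M$ and an auxiliary $M\times M$ matrix $S\succ0$, define

$$
\begin{aligned}
\mathcal U(\mathbf m,S)=&-\tfrac N2\log(2\pi\sigma^2)-\tfrac12\sum_b\big\{\|\bar{\mathbf y}_b-\Phi_b\mathbf m\|^2+\log|I+D_{bb}|\big\}\\
&-\tfrac12\big\{\|\mathbf m\|^2+\operatorname{tr}(SB_1)-\log|S|+\operatorname{tr}\big((SB_1S-2S)B_2\big)\big\}.
\end{aligned}
$$

We have the three inequalities

$$
\|\mathbf m\|^2+\|\bar{\mathbf y}-\Phi\mathbf m\|^2\ge\bar{\mathbf y}^\top A^{-1}\bar{\mathbf y},\qquad \operatorname{tr}(SB_1)-\log|S|\ge M+\log|B_1|,\qquad SB_1S-2S\succeq-B_1^{-1}.
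$$

The last follows by expanding $(S-B_1^{-1})B_1(S-B_1^{-1})\succeq0$. All three are equalities at $\mathbf m=B_0^{-1}\Phi^\top\bar{\mathbf y}$ and $S=B_1^{-1}$. Hence $\mathcal U$ is an uncollapsed lower bound whose maximum is exactly (5).

Both $B_1-I$ and $B_2-I$ are sums over blocks, and $\mathcal U$ is affine in each of them separately. We can therefore estimate $B_2$ from one uniformly sampled block, and the remaining sums from a second, independent block. This estimate of $\mathcal U$ is unbiased, and it costs $\mathcal O(M^3)$ for blocks of size $\mathcal O(M)$.

## 4 Related Work

The closest results are the diagonal and block bounds of Section 2.1. Proposition 3.4 applies to every partition, including those selected by Hoxha and Paulin (2026).

Letting $\mathbf u$ depend on the residual was proposed by Shi et al. (2020). They keep the residual at its prior, which corresponds to $V=W=A^{-1}$ in (4) and requires all of $K_{\mathbf{ff}}$. Our construction combines their idea with the covariance rescaling of Titsias (2025). The constraint $W\preceq V$ is what makes the combination cheap. For $V=V_P$, the matrix $\sigma^2W^{-1}$ in Lemma 3.2 is the FITC or PITC covariance (Snelson and Ghahramani, 2006; Quiñonero-Candela and Rasmussen, 2005), whose own likelihood is not a lower bound.

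Artemev et al. (2021) obtain (2) with the best $V=vI$, and refine it by maximizing the log determinant given $\operatorname{tr}K_{\mathbf{ff}}$ and the spectrum of $Q_{\mathbf{ff}}$. That refinement anticipates the worst-case view of Section 3.1. Both are penalty-type bounds for the diagonal pattern, so neither exceeds $\mathcal F^*$. They also tighten the quadratic term by conjugate gradients, at cost $\mathcal O(N^2)$ per iteration. Setting $\mathbf y=0$ shows that $2(\mathcal L-\mathcal F_{\rm cl}(V_P))$ is an upper bound on $r(D)$, so it can replace their spherical term and tighten that objective too. Methods that read additional kernel entries, including this one and those of Shi et al. (2020), fall outside the comparison in Theorem 3.6(c).

For the diagonal pattern, maximizing $r$ over $\mathcal C$ is the capacity problem for a multi-antenna channel with per-antenna power constraints. Vu (2011) solves it in terms of a diagonal dual variable. The identity in Theorem 3.6(a) is this duality for a general pattern, and our contribution there is its use as a GP bound. The matrix $V_{\rm ch}$ is a block version of the construction of Vecchia (1988). Low et al. (2015) use a Markov residual of this kind to approximate the prior.

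## 5 Examples

The following analytic examples show the size of the improvement. We report no experiments on data.

### 5.1 Small Noise

Suppose $K_{\mathbf{ff}}-Q_{\mathbf{ff}}\succ0$ and $K_{\mathbf{fu}}$ has rank $M$. Fix any partition and let $\sigma\to0$. Then $\sigma\Phi$ is constant and $\sigma^{-2}V_P$ converges to a positive definite matrix. Consequently $B_1$ converges, $B_2\to I$, and $\log|B_0|=M\log\sigma^{-2}+\mathcal O(1)$.

The log determinant terms in $\mathcal F_T(V_P)$ and $\mathcal F_{\rm dense}$ both equal $N\log\sigma^{-2}+\mathcal O(1)$. Therefore

$$
\mathcal F_{\rm cl}(V_P)-\mathcal F_{\rm dense}=\tfrac M2\log\sigma^{-2}+\mathcal O(1).
$$

Even with singleton blocks, (5) eventually exceeds every bound of the form (2), by an unbounded margin.

### 5.2 White Residual

Let $N=\ell M$ with $\ell\ge2$, and let $D=dI$. Suppose the columns of $\Phi$ have disjoint supports, each with $\ell$ entries equal to $\sqrt{s/\ell}$. Every partition gives $V_P=vI$ with $v=1/(1+d)$, so larger blocks do not improve (3). In contrast, (5) gains

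$$
\Delta=\frac M2\Big\{\log\frac{1+s}{1+vs}-\frac{v(1-v)s}{1+vs}\Big\}.
$$

For $d=9$ and $s=1000$ this is about $0.70$ nats per inducing point.

For the diagonal pattern, $D'=\frac{\ell d}{\ell-1}(I-\Phi\Phi^\top/s)$ lies in $\mathcal C$ and has $r(D')=M(\ell-1)\log(1+\frac{\ell d}{\ell-1})$. Theorem 3.6(a) then gives

$$
\limsup_{s\to\infty}\big(\mathcal F^*-\mathcal F_{\rm cl}(V_P)\big)\le\frac M2\Big\{1-v-(\ell-1)\log\Big(1+\frac{1-v}{\ell-1}\Big)\Big\}\le\frac{M^2}{4(N-M)}.
$$

Here the closed form is much nearer the optimum than part (b) guarantees.

### 5.3 Correlated Residual

Let $\Phi$ be arbitrary and let $(I+D)_{ij}=3\cdot2^{-|i-j|}$. The symbol of this Toeplitz matrix is at least one, so $D\succeq0$. By the Markov property, its principal minor on indices $i_1<\dots<i_k$ is

$$
3^k\prod_{j<k}\big(1-4^{-(i_{j+1}-i_j)}\big)\ge3^k(3/4)^{k-1}.
$$

Chaining singletons in their natural order gives $\prod_b|\Omega_b|=3^N(3/4)^{N-1}$. Thus, for every partition $P$ into $n$ blocks,

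$$
\mathcal F_{\rm cl}(V_{\rm ch})-\mathcal F_T(V_P)\ge\tfrac{n-1}2\log\tfrac43 .
$$

At a fixed block size this gain grows linearly in $N$, however the blocks are selected.

## 6 Conclusions

Allowing the inducing variables to depend on the residual adds an explicit nonnegative term to the diagonal and block bounds, at the same order of cost. The optimized construction gives the best penalty available from the kernel entries used. When no block dominates, any substantial further gain must come from other entries or from knowledge of the kernel's form. The effect on learned hyperparameters and the extension to non-Gaussian likelihoods remain to be studied.

## A Further details about the proposed bounds

### A.1 Proof of Lemma 3.1

Since $q_W(\mathbf w|\boldsymbol\epsilon)$ is the exact conditional posterior,

$$
\mathrm{ELBO}(q_W)=\mathbb E_{q_W}\log p(\mathbf y|\boldsymbol\epsilon)-\mathrm{KL}[q_W(\boldsymbol\epsilon)\,\|\,p(\boldsymbol\epsilon)],\qquad p(\mathbf y|\boldsymbol\epsilon)=\mathcal N(\mathbf y|\sigma R\boldsymbol\epsilon,\sigma^2A).
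$$

Our choice of $R$ gives $R^\top A^{-1}R=A^{-1/2}DA^{-1/2}$. The expectation is therefore

$$
\mathcal L-\tfrac12\operatorname{tr}\big(R^\top A^{-1}R\,A^{1/2}WA^{1/2}\big)=\mathcal L-\tfrac12\operatorname{tr}(WD).
$$

The KL term is $\frac12\{\operatorname{tr}(WA)-\log|WA|-N\}$. Finally, $\operatorname{tr}(WD)\le\operatorname{tr}(VD)$ because $D\succeq0$. ∎

### A.2 Proof of Lemma 3.2

The Woodbury identity gives $W=V-V\Phi B_1^{-1}\Phi^\top V\preceq V$. It follows that

$$
\operatorname{tr}W=\operatorname{tr}V-\operatorname{tr}\big(B_1^{-1}(B_2-I)\big),\qquad\Phi^\top W\Phi=I-B_1^{-1}.
$$

Hence $\operatorname{tr}(WA)=\operatorname{tr}V+M-\operatorname{tr}(B_1^{-1}B_2)$. The determinant lemma gives $|W|=|V|/|B_1|$ and $|A|=|B_0|$. Substituting into (4) proves the claim. ∎

### A.3 Proof of Lemma 3.3

Put $X_0=\binom I\Phi$ and $X_1=\binom I{V\Phi}$. Then $X_0^\top X_0=B_0$, $X_0^\top X_1=B_1$ and $X_1^\top X_1=B_2$. The matrix $E=B_2-B_1B_0^{-1}B_1$ is a Schur complement of the Gram matrix of $[X_0,X_1]$, so $E\succeq0$. Moreover,

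$$
\Delta(V)=\mathrm{KL}[\mathcal N(0,B_1)\,\|\,\mathcal N(0,B_0)]+\tfrac12\operatorname{tr}(B_1^{-1}E),
$$

which proves the inequality.

If $\Delta(V)=0$, then $B_1=B_0$ and $E=0$, so $B_2=B_0$ as well. Thus $\Phi^\top(I-V)^2\Phi=B_0-2B_1+B_2=0$, which means $V\Phi=\Phi$. The converse is immediate. ∎

### A.4 Derivation of (7)

Write $V^{1/2}AV^{1/2}=U\operatorname{diag}(\mu_j)U^\top$ with $U$ orthogonal, and put $W=V^{1/2}UYU^\top V^{1/2}$. The constraint becomes $0\prec Y\preceq I$. By Hadamard's inequality and $Y_{jj}\le1$,

$$
\operatorname{tr}(WA)-\log|WA|-N\ge\sum_j\big\{\mu_jY_{jj}-1-\log(\mu_jY_{jj})\big\}\ge\sum_jg(\mu_j).
$$

Equality holds for $Y=\operatorname{diag}(\min\{1,1/\mu_j\})$. ∎

## B Proof of Theorem 3.6

### B.1 Part (a)

If $V$ is supported on $\mathcal E$, then $\operatorname{tr}(VD')$ is the same for all $D'\in\mathcal C$. By Lemma 3.1, $\mathcal F^*$ is therefore an $\mathcal E$-bound of penalty type.

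For any penalty-type bound $G$, applying (1) to each $D'\in\mathcal C$ at $\mathbf y=0$ gives

$$
G-\mathcal L\le-\tfrac12\max_{\mathcal C}r. \tag{8}
$$

It remains to show that $\mathcal F^*$ attains this value.

For $\delta>0$, let $D_\delta$ maximize the concave function $r$ over the positive semidefinite matrices that agree with $D+\delta I$ on $\mathcal E$. This set is compact and contains $D+\delta I\succ0$, so Slater's condition holds. The Karush–Kuhn–Tucker conditions give a symmetric $V$ supported on $\mathcal E$ and a matrix $Z\succeq0$ such that

$$
W:=(A+D_\delta)^{-1}=V-Z,\qquad ZD_\delta=0. \tag{9}
$$

In particular $0\prec W\preceq V$, and

$$
\operatorname{tr}(VD)\le\operatorname{tr}(V(D+\delta I))=\operatorname{tr}(VD_\delta)=\operatorname{tr}(WD_\delta).
$$

Since $\operatorname{tr}(W(A+D_\delta))=N$, equation (4) gives $\mathcal F^*\ge\mathcal L-\frac12r(D_\delta)$.

Along a sequence $\delta\to0$, the bounded matrices $D_\delta$ converge to some $D^*\in\mathcal C$. Hence $\mathcal F^*\ge\mathcal L-\frac12r(D^*)$. Together with (8), this proves (a) and shows that $D^*$ maximizes $r$ on $\mathcal C$. ∎

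### B.2 Part (b)

The first inequality holds because $\mathcal F_{\rm cl}(V_P)\le\mathcal F_{\rm sp}(V_P)$. For the second, note that $D_P=\operatorname{blockdiag}(D_{bb})$ lies in $\mathcal C$ and $A+D_P=V_P^{-1}+\Phi\Phi^\top$. Thus

$$
r(D_P)=\sum_b\log|I+D_{bb}|+\log|B_1|-\log|B_0|.
$$

By (a), $\mathcal F^*\le\mathcal L-\frac12r(D_P)$, and subtracting (5) gives the second inequality. The third holds because $B_1,B_2\succ0$. ∎

### B.3 Part (c)

We modify $D^*$ by two reflections so that the last term of (1) becomes small while $r$ changes little.

**Step 1: $A^{-1/2}D^*A^{-1/2}\preceq\kappa I$.** In (9), $V$ is now block diagonal and $V^{-1}\preceq A+D_\delta$. Comparing diagonal blocks gives $V^{-1}\preceq(1+\delta+\kappa)I$.

Suppose $D_\delta\mathbf x=\lambda A\mathbf x$ with $\lambda>0$ and $\mathbf x\neq0$. Then $WA\mathbf x=\mathbf x/(1+\lambda)$. Also $ZA\mathbf x=ZD_\delta\mathbf x/\lambda=0$, so $VA\mathbf x=\mathbf x/(1+\lambda)$. Since $A\succeq I$, every eigenvalue of $VA$ is at least $\lambda_{\min}(V)$. Therefore $\lambda\le\kappa+\delta$, and the claim follows in the limit.

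**Step 2: grouping the blocks.** Write $D^*=\Gamma\Gamma^\top$ with $\Gamma\in\mathbb R^{N\times N}$, and let $\Gamma_b$ be its rows in block $b$. Put $\mathbf z_b=\Gamma_b^\top\boldsymbol\alpha_b$, so that $\|\mathbf z_b\|^2=e_b$. For a set $S$ of blocks, put $\mathbf z_S=\sum_{b\in S}\mathbf z_b$.

We claim that the blocks can be split into three possibly empty groups $S_1,S_2,S_3$ for which there are vectors $\mathbf t_k\in\mathbb R^N$ with

$$
\mathbf t_1=\mathbf z_{S_1},\qquad\|\mathbf t_k\|=\|\mathbf z_{S_k}\|,\qquad\|\mathbf t_1+\mathbf t_2+\mathbf t_3\|\le\eta. \tag{10}
$$

Call a group in a three-way split *dominant* if its length $\|\mathbf z_{S_k}\|$ exceeds the sum of the other two lengths. If some split has no dominant group, its lengths are the sides of a possibly degenerate triangle. As $N\ge2$, we can then satisfy (10) with sum zero.

Suppose instead that every split has a dominant group. Call $S$ *heavy* if $\|\mathbf z_S\|>\|\mathbf z_{S^c}\|$. If $S_1$ is dominant, it is heavy by the triangle inequality. Neither other group is heavy, since for example

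$$
\|\mathbf z_{S_2^c}\|\ge\|\mathbf z_{S_1}\|-\|\mathbf z_{S_3}\|>\|\mathbf z_{S_2}\|.
$$

So each split has exactly one heavy group, and that group is dominant.

Take a heavy set $S$ that is minimal under inclusion. It is nonempty. If it could be divided into two nonempty parts, those parts and $S^c$ would form a split with no heavy group. Hence $S=\{b\}$ for some $b$, and $\{b\}$ is dominant however the other blocks are divided.

For independent uniform signs $\xi_c$ we have $\mathbb E\|\sum_{c\ne b}\xi_c\mathbf z_c\|^2=\sum_{c\ne b}e_c$. Some division $S_2,S_3$ of the other blocks therefore satisfies

$$
\|\mathbf z_{S_2}\|+\|\mathbf z_{S_3}\|\ge\|\mathbf z_{S_2}-\mathbf z_{S_3}\|\ge\Big(\sum_{c\ne b}e_c\Big)^{1/2}.
$$

Take $S_1=\{b\}$ and point $\mathbf t_2,\mathbf t_3$ opposite to $\mathbf z_b$. The sum of the three vectors has norm $\sqrt{e_b}-\|\mathbf z_{S_2}\|-\|\mathbf z_{S_3}\|\le\eta$. This proves (10).

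**Step 3: reflecting.** Let $H_1=I$. For $k=2,3$, let $H_k$ be the identity or a Householder reflection with $H_k\mathbf z_{S_k}=\mathbf t_k$. Define $\Gamma'_b=\Gamma_bH_k$ for $b\in S_k$, and put $D'=\Gamma'\Gamma'^\top$. The diagonal blocks are unchanged, so $D'\in\mathcal C$.

Since $\Gamma'^\top\boldsymbol\alpha=\mathbf t_1+\mathbf t_2+\mathbf t_3$, we have $\boldsymbol\alpha^\top D'\boldsymbol\alpha\le\eta^2$. Thus

$$
\bar{\mathbf y}^\top(A+D')^{-1}\bar{\mathbf y}\ge2\boldsymbol\alpha^\top\bar{\mathbf y}-\boldsymbol\alpha^\top(A+D')\boldsymbol\alpha\ge\bar{\mathbf y}^\top A^{-1}\bar{\mathbf y}-\eta^2. \tag{11}
$$

The maps $H_2$ and $H_3$ both fix pointwise a subspace of codimension two, on which $\Gamma'$ and $\Gamma$ agree. The matrices $X=I+\Gamma^\top A^{-1}\Gamma$ and $X'=I+\Gamma'^\top A^{-1}\Gamma'$ therefore have the same compression $\tilde X$ to this subspace. We know that $X'\succeq I$, and Step 1 gives $X\preceq(1+\kappa)I$. Cauchy interlacing yields

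$$
|X'|\ge|\tilde X|\ge|X|/(1+\kappa)^2,\qquad\text{that is,}\qquad r(D')\ge r(D^*)-2\log(1+\kappa). \tag{12}
$$

Any $\mathcal E$-bound is at most the value of (1) at $D'$. By (11) and (12),

$$
G\le\mathcal L-\tfrac12r(D^*)+\log(1+\kappa)+\tfrac12\eta^2=\mathcal F^*+\log(1+\kappa)+\tfrac12\eta^2.\qquad∎
$$

## C Proof of Proposition 3.7

The function (4) is jointly concave on the convex set $\{0\prec W\preceq V\}$. Its maximum over $W$ is therefore concave in $V$.

To evaluate (7), we write $g$ as an integral of resolvents. Let $\chi(z)=1/z-1+\log z$, with the principal logarithm. It has a double zero at $z=1$. Closing the contour to the right gives, for every $\mu>0$,

$$
g(\mu)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\frac{\chi(z)}{z(1-\mu z)}\,dz .
$$

Indeed, the integrand is $\mathcal O(|z|^{-2}\log|z|)$ at infinity. The pole at $1/\mu$ is enclosed exactly when $\mu<1$, and it then contributes $\chi(1/\mu)=g(\mu)$. By conjugate symmetry,

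$$
g(\mu)=\frac1\pi\operatorname{Re}\int_{\mathbb R}\omega_\mu(s)\,ds,\qquad\omega_\mu(s)=\frac{e^s\chi(z)}{z(1-\mu z)},\qquad z=1+ie^s.
$$

On the strip $|\operatorname{Im}s|\le\pi/4$ we have $\operatorname{Im}z\ge|e^s|/\sqrt2$, and $|z|$ is comparable to $1+|e^s|$. So $\omega_\mu$ is analytic there, and for an absolute constant $c$,

$$
|\omega_\mu(s)|\le\sqrt2\,\mu^{-1}|\chi(z)/z|\le c\,\mu^{-1}e^{-|\operatorname{Re}s|/2}.
$$

We use the following result (Trefethen and Weideman, 2014, Theorem 5.1). Suppose a function is analytic in $|\operatorname{Im}s|<a$, tends uniformly to zero there at infinity, and has $L^1$ norm at most $c'$ on every horizontal line of the strip. Then the trapezoidal rule on $\mathbb R$ with step $h$ has error at most $2c'/(e^{2\pi a/h}-1)$.

Take $h=J^{-1/2}$ and keep only the nodes $kh$ with $|k|\le J$. The discretization and truncation errors in $g(\mu)$ total $\mathcal O(\mu^{-1}e^{-\sqrt J/2})$. Since $\mu_j\ge\lambda_{\min}(V)$, accuracy $\varepsilon$ in $\sum_jg(\mu_j)$ is reached with

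$$
J=\mathcal O\Big(\log^2\big(2+N/(\varepsilon\lambda_{\min}(V))\big)\Big).
$$

Each node requires $\sum_j(1-\mu_jz)^{-1}=\operatorname{tr}(I-zVA)^{-1}$. With $X=I-zV$, the Woodbury identity shows that this equals

$$
\operatorname{tr}X^{-1}+z\operatorname{tr}\big[(I-z\Phi^\top X^{-1}V\Phi)^{-1}\Phi^\top X^{-2}V\Phi\big].
$$

Because $z$ is not real, these inverses exist and every principal submatrix of $X$ is invertible. Block tridiagonal elimination then gives the diagonal blocks of $X^{-1}$, and the solves with $M$ right-hand sides, in $\mathcal O(NM^2)$ operations. The terms $\mathcal L$ and $\operatorname{tr}(VD)$ have the same cost. ∎
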